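# Diffusion-within-Gibbs Sampling with Local Priors: Size-Independent Convergence, Robustness, and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion-within-Gibbs (DiG) sampler decomposes a noisy mixture using one separately trained diffusion model per component. It is known to be consistent given perfect models and infinitely many sweeps. We prove that it reaches any prescribed Kullback–Leibler error $\delta$ per site in a number of sweeps that does not depend on the signal size. This holds at every fixed noise level, for local sensing operators and all bounded priors whose dependence across the boundary of a cube grows as a power of its side smaller than the volume. No log-concavity, Markov property, or spectral gap is assumed, and the guarantee tolerates mean-square errors in the diffusion models uniformly in time. For time series with bounded dependence, $\delta^{-O(1)}$ sweeps suffice, and averaged samples approach the Bayes estimator at a polynomial rate. For images obeying an area law, $\exp(O(1/\delta))$ sweeps suffice, and every algorithm that accesses the priors through their diffusion models needs $\exp(\Omega(1/\delta))$ calls. We obtain such matching bounds for every positive dependence exponent below the volume law. At the volume law, no size-independent method exists.

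## I. Introduction

A sensor rarely records the signal of interest alone. Heartbeats are superposed with body motion, speech with other speech, and tissue echoes with clutter. A standard description is

$$y=\sum_{k=1}^K H_ks_k+v,\qquad v\sim\mathcal N(0,\sigma^2I),\tag{1}$$

where the components $s_k\sim p_k$ and the noise are independent. Zhang, Guo, and Eldar [1] proposed to sample the posterior of (1) by Gibbs sampling, with each component redrawn by its own diffusion model. They proved asymptotic consistency of this DiG sampler for perfect models. Two questions remain:

1. How many sweeps are needed, and can another method use the same diffusion models much more efficiently?
2. Can small errors in the diffusion models accumulate without control?

The second question is raised explicitly in [1, Sec. V-B]. The usual route to both is a spectral gap, but gaps can vanish rapidly with the signal size, even for nearest-neighbor image priors. We instead measure the error per time sample or pixel, as reconstruction quality is measured in practice. In that measure DiG does not need to mix.

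### A. Related Work

*Diffusion-based samplers.* For split Gibbs methods, Xu and Chi [2] prove non-asymptotic robustness in terms of a contraction factor of the chain. Wu et al. [3] bound an averaged Fisher information, which by itself does not imply closeness to the posterior. Wang, Weare, and Dinner [4] compose several priors and remove the splitting bias. Efficiency results use conditions on the noise level and operator [5], local log-concavity [6], or sparse structure [7]. Some restriction is necessary, since general diffusion posterior sampling is cryptographically hard [8].

*Lattice dynamics.* Holley [9] used relative entropy per site as a Lyapunov function for single-site dynamics at any temperature; see also [10]. That idea is our starting point. Surface-order bounds on relaxation in a finite box are classical [11], and Caputo and Parisi [12] factorize entropy over blocks under strong spatial mixing. Here each update redraws an entire signal, the priors need not be Markov, and spatial mixing may fail.

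*Proof ingredients.* We borrow Gaussian decoupling of quadratic interactions [13], the heat-flow view of proximal sampling [14], and the rectangle argument from set disjointness [15]. Our condition on the priors is a quantitative two-sided form of asymptotic decoupling [16].

### B. Main Contributions

Consider signals on a $D$-dimensional grid whose dependence across a cube of side $\ell$ is $O(\ell^\gamma)$.

1. For every $\gamma<D$, we bound the error per site of DiG independently of the signal size, allowing imperfect diffusion models (Theorem 4). The main step is a new entropy inequality for whole-component updates (Lemma 3).
2. We deduce Bayes-optimal estimation for time series and local calibration in any dimension (Theorem 5).
3. We prove a lower bound for all modular algorithms (Theorem 6). For $\gamma>0$, $D-1\le\gamma<D$, and zero margin in Assumption 2, the worst-case number of diffusion calls for accuracy $\delta$ is
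$$\exp\big(\Theta(\delta^{-\gamma/(D-\gamma)})\big),$$
and DiG attains it.

Section II describes the sampler and Section III the priors. Sections IV and V give the upper and lower bounds, and Section VI concludes.

**Notation:** Signals live on $\Lambda=\{1,\dots,L\}^D$, where $L$ is a power of two and $n=L^D$. Each has at most $q$ channels per site. Distances between sites use the maximum norm. A matrix has *range* $R$ if its entries vanish between sites more than $R$ apart. *Dyadic cubes* are obtained by repeatedly halving $\Lambda$ in all directions. The subscript $\neg$ denotes a complement. The relative Fisher information is $\mathrm{FI}(\mu\|\nu)=\mathbb E_\mu\|\nabla\log(\mu/\nu)\|^2$. Positive constants $C,c$ may change between lines. They depend only on $D,K,q,\sigma$ and the parameters $A,R,a,r,\gamma,\eta_k$ below, and never on $L$.

## II. Preliminaries

### A. The DiG Sampler

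Let $\mathcal H$ contain every $k$ with $H_k\ne I$. DiG introduces a copy $u_k$ of $s_k$ for each $k\in\mathcal H$ and targets

$$\pi(ds,du)\propto\exp\Big(-\frac{\|y-\sum_{k\notin\mathcal H}s_k-\sum_{k\in\mathcal H}H_ku_k\|^2}{2\sigma^2}-\sum_{k\in\mathcal H}\frac{\|u_k-s_k\|^2}{2\eta_k^2}\Big)\prod_kp_k(ds_k)\,du.\tag{2}$$

If $\mathcal H=\emptyset$, this is the true posterior. Otherwise its marginal $\pi_s$ is the relaxed posterior of [1].

List the $s_k$ and $u_k$ as blocks $x=(x_1,\dots,x_B)$. Formula (2) defines a conditional law $\pi_j(\cdot|x_{\neg j})$ for every real $x_{\neg j}$. This law is Gaussian for a $u$-block. For an $s$-block it is a denoising posterior, sampled by a partial reverse diffusion [1, Lemmas 1–3].

A *sweep* updates every block once, in cyclic order. If $B=2$, the order may be fixed, as in [1]. If $B\ge3$, we start each sweep at an independent, uniformly random block. This is our only change to the algorithm.

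**Definition 1 (Imperfect diffusion models).** Let $\hat x$ be the stored state and $\varepsilon\in[0,1]$. A run is *$\varepsilon$-accurate* if, in each sweep, the update of each block $j$ has the following form. Conditionally on the past, an ideal value $x_j\sim\pi_j(\cdot|\hat x_{\neg j})$ is drawn. Then some $\hat x_j$ with $\mathbb E\|\hat x_j-x_j\|^2\le\varepsilon^2n$ is stored.

The errors may be biased and may depend on the whole history. By optimal coupling, this covers any implementation with mean squared Wasserstein-2 error at most $\varepsilon^2 n$ on the inputs it encounters.

Let $Q_N$ be the law, given $y$, of the ideal values in sweep $N$. The actual output is within mean squared distance $B\varepsilon^2n$ of these values, and equals them if $\varepsilon=0$. We study

$$\delta_N=\frac1n\,\mathbb E_y\,\mathrm{KL}(Q_N\|\pi).$$

### B. Standard Inequalities

We say that $\nu$ satisfies $\mathrm{LSI}(\Gamma)$ if $\mathrm{KL}(\mu\|\nu)\le\Gamma\,\mathrm{FI}(\mu\|\nu)$ for all $\mu$. We use the following facts [14], [17], [18].

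- **(F1)** For a product law $\rho=\bigotimes_j\rho_j$,
$$\sum_j\mathrm{KL}(Q_j\|\rho_j)\le\mathrm{KL}(Q\|\rho)\le\sum_j\mathbb E_Q\mathrm{KL}(Q(\cdot|x_{\neg j})\|\rho_j).$$
- **(F2)** If the subscript $t$ denotes convolution with $\mathcal N(0,tI)$, then $\frac{d}{dt}\mathrm{KL}(\mu_t\|\nu_t)=-\frac12\mathrm{FI}(\mu_t\|\nu_t)$.
- **(F3)** A Gaussian with covariance at most $\lambda I$ satisfies $\mathrm{LSI}(\lambda/2)$. Products preserve $\mathrm{LSI}(\Gamma)$. Reweighting by $e^f$ with $|f|\le\beta$ multiplies $\Gamma$ by at most $e^{2\beta}$.
- **(F4)** If $\rho$ is supported in a ball of radius $\varrho$, then $\rho*\mathcal N(0,tI)$ satisfies $\mathrm{LSI}\big(3(4\varrho^2+t)e^{4\varrho^2/t}\big)$ [18, Cor. 1].

## III. Prior Modeling

**Assumption 1 (Bounded signals, local sensing).** The entries of each $s_k$ lie in $[-A,A]$. Each $H_k$ has range $R$ and operator norm at most $A$. The entries of $y$ and of the initial state have second moments at most $A^2$.

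Unless stated otherwise, $y$ need not follow (1). The initial state may depend on $y$, for example through a warm-up stage.

**Assumption 2 (Dependence exponent).** Fix $a\ge0$, an exponent $\gamma\in[D-1,D]$, and a margin $r\ge0$. For a dyadic cube $b$ of side $\ell$, let $b^\circ$ consist of its sites at distance greater than $r$ from $\Lambda\setminus b$. For every $k$ and $b$, the joint law of $(s_{k,b^\circ},s_{k,\neg b})$ lies between $e^{-a\ell^\gamma}$ and $e^{a\ell^\gamma}$ times the product of its two marginals.

We call $\gamma=D-1$ an *area law* and $\gamma=D$ a *volume law*. Three families illustrate the assumption.

*1) Convolutional generative models:* Feed independent noise to any network with a finite receptive field and bounded output. This includes a finite-step diffusion sampler with a local denoiser and clipped output. The result is $r$-dependent for some $r$: regions more than $r$ apart are independent. Hence $a=0$ and $\gamma=D-1$. Such a prior may be singular and have exponentially many modes.

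*2) Random fields:* Suppose $p_k$ has density proportional to $\exp(-\sum_X\Phi_X(s_X))$ relative to a product law. If the terms meeting both $b$ and its complement have total sup-norm $O(\ell^\gamma)$, the assumption holds with $r=0$. Bounded finite-range potentials of any strength give an area law. Pair potentials of size $O(|i-i'|^{-(2D-\gamma)})$ give any $\gamma\in(D-1,D)$.

*3) Hidden-state models:* Independent sitewise channels preserve the assumption. Thus hidden Markov time series with transition densities bounded above and below have $\gamma=r=0$.

The assumption excludes rigid global constraints, such as exact periodicity with a random phase.

## IV. Convergence and Robustness of DiG

Assumptions 1 and 2 hold throughout this section. With $C$ sufficiently large at each occurrence, put

$$\Gamma(\ell)=\begin{cases}(2\ell)^C,&r=0,\ \gamma=0,\\ \exp(C\ell^\gamma),&r=0,\ \gamma>0,\\ \exp(C\ell^D),&r>0.\end{cases}\tag{3}$$

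Up to a constant, the exponent in (2) is $-\frac12x^\top Jx+h^\top x$. The matrix $J$ has range $2R$, and for some constant $\kappa\ge2$,

$$0\preceq J\preceq\kappa I,\qquad J_{uu}\succeq\kappa^{-1}I.\tag{4}$$

Set $t_0=\kappa^{-1}(1+\kappa^2)^{-2}$. Terms involving $u$ are absent when $\mathcal H=\emptyset$.

### A. An Entropy Inequality for Component Updates

Fix $y$ and a law $Q$ with $\mathrm{KL}(Q\|\pi)<\infty$. An exact update of block $j$ lowers the divergence by

$$\mathcal E_j(Q)=\mathbb E_Q\,\mathrm{KL}\big(Q(\cdot|x_{\neg j})\,\|\,\pi_j(\cdot|x_{\neg j})\big).$$

Write $\mathcal E=\sum_j\mathcal E_j$. The difficulty is that $\mathcal E$ is a sum over components, whereas Assumption 2 concerns space. We connect the two through Gaussian smoothing, whose rate of entropy loss is a sum over sites.

**Lemma 1.** If $0\prec\Sigma\preceq\kappa^{-1}I$, then
$$\mathrm{KL}(Q\|\pi)-\mathrm{KL}\big(Q*\mathcal N(0,\Sigma)\,\|\,\pi*\mathcal N(0,\Sigma)\big)\le\mathcal E(Q).$$

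*Proof:* Let $G=\kappa I-J\succeq0$ and draw $w\sim\mathcal N(Gx,G)$. As a function of $x$, the likelihood of $w$ is proportional to $\exp(w^\top x-\frac12x^\top Gx)$. Since $J+G=\kappa I$, the law $\pi(x|w)$ is a product over blocks. The chain rule and (F1) give

$$\mathrm{KL}(Q\|\pi)-\mathrm{KL}(Q_w\|\pi_w)\le\sum_j\mathbb E_Q\,\mathrm{KL}\big(Q(x_j|x_{\neg j},w)\,\|\,\pi(x_j|x_{\neg j},w)\big).$$

The conditional divergence of the pair $(x_j,w)$ given $x_{\neg j}$ equals $\mathcal E_j(Q)$. By the chain rule, the $j$th term is therefore at most $\mathcal E_j(Q)$.

Finally, $G\Sigma G\preceq G$. Hence $w$ can be generated from $z\sim\mathcal N(x,\Sigma)$ as $w\sim\mathcal N(Gz,G-G\Sigma G)$. Data processing gives $\mathrm{KL}(Q_w\|\pi_w)\le\mathrm{KL}(Q_z\|\pi_z)$. ∎

**Lemma 2.** For each power of two $\ell\le L$ there is $\Delta_\ell(y)\ge0$, with $\mathbb E\Delta_\ell\le Cn\ell^{\gamma-D}$ and $\Delta_L=0$, such that the following holds. For all $t\in[t_0/2,t_0]$, the laws $\mu=Q_s*\mathcal N(0,tI)$ and $\nu=\pi_s*\mathcal N(0,tI)$ satisfy
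$$\mathrm{KL}(\mu\|\nu)\le\Gamma(\ell)\,\mathrm{FI}(\mu\|\nu)+\Delta_\ell.$$

*Proof:* See Appendix A. ∎

It is essential that the large factor $\Gamma(\ell)$ does not multiply the boundary error $\Delta_\ell$.

**Lemma 3.** For each power of two $\ell\le L$,
$$\mathrm{KL}(Q\|\pi)\le\Gamma(\ell)\,\mathcal E(Q)+\Delta_\ell.$$

*Proof:* Put $\xi=u+J_{uu}^{-1}(J_{us}s-h_u)$. In the coordinates $(s,\xi)$ we have $\pi=\pi_s\otimes\mathcal N(0,J_{uu}^{-1})$. Let $Q^t,\pi^t$ be the convolutions with $\mathcal N(0,tI)$ in these coordinates. The linear part of $(s,\xi)\mapsto x$ has norm at most $1+\kappa^2$, so Lemma 1 yields

$$\mathrm{KL}(Q\|\pi)-\mathrm{KL}(Q^t\|\pi^t)\le\mathcal E(Q),\qquad 0<t\le t_0.\tag{5}$$

By (F2), some $t\in[t_0/2,t_0]$ satisfies $\mathrm{FI}(Q^t\|\pi^t)\le4\mathcal E(Q)/t_0$.

Split $\mathrm{KL}(Q^t\|\pi^t)$ into the divergence of the first marginal and the conditional divergence of the second. Apply Lemma 2 to the former and the Gaussian case of (F3) to the latter. Marginalization does not increase relative Fisher information, so

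$$\mathrm{KL}(Q^t\|\pi^t)\le(\Gamma(\ell)+C)\,\mathrm{FI}(Q^t\|\pi^t)+\Delta_\ell.$$

Combine this with (5) and enlarge the constant in (3). ∎

### B. Size-Independent Convergence

**Theorem 4.** For every $\varepsilon$-accurate run, every $N\ge1$, and every power of two $\ell$,

$$\delta_N\le C\Big(\ell^{\gamma-D}\,\mathbf 1\{\ell<L\}+e^{-N/\Gamma(\ell)}+\Gamma(\ell)\,\varepsilon\Big).\tag{6}$$

In particular, let $\gamma<D$ and $0<\delta\le1/2$. Then $\delta_N\le\delta$ whenever $N\ge N_\delta$ and $\varepsilon\le1/N_\delta$, where

$$N_\delta=\begin{cases}\delta^{-C},&r=0,\ \gamma=0,\\ \exp\big(C\delta^{-\gamma/(D-\gamma)}\big),&r=0,\ \gamma>0,\\ \exp\big(C\delta^{-D/(D-\gamma)}\big),&r>0.\end{cases}$$

*Proof:* See Appendix B. ∎

Neither the number of sweeps nor the tolerated model error depends on $n$, and the bound does not deteriorate as $N\to\infty$. For time series with $\gamma=r=0$ and $\varepsilon=0$, taking $\ell=L$ also gives convergence in total variation within polynomially many sweeps in $n$.

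### C. Consequences for Estimation

The experiments in [1] estimate the components by averaging posterior samples. Part (a) below justifies this procedure for time series.

**Theorem 5.**

(a) Let $D=1$ and $\gamma=r=0$. Let $\bar s$ average the outputs of $N_{\rm s}$ runs that are $\varepsilon$-accurate, have $N$ sweeps each, and are independent given $y$. Then
$$\frac1n\mathbb E\|\bar s-\mathbb E_\pi s\|^2\le C\big(N^{-c}+\varepsilon^c+N_{\rm s}^{-1}\big).$$

(b) Let $D$ be arbitrary, $\mathcal H=\emptyset$, and the priors $r$-dependent. Suppose $y$ follows (1) with true components $s^*$, which the run sees only through $y$. Let $s\sim Q_N$, and let $W_i$ be the set of sites within distance $w\ge1$ of $i$. Then
$$\frac1n\sum_i\mathrm{TV}\big(\mathrm{Law}(s,y)_{W_i},\,\mathrm{Law}(s^*,y)_{W_i}\big)\le C\sqrt{w^D\delta_N}.\tag{7}$$
If the priors are also restrictions of fixed stationary fields on $\mathbb Z^D$, then, uniformly in $L$,
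$$\frac1n\Big|\mathbb E\|\hat s-s^*\|^2-2\,\mathbb E\|\mathbb E_\pi s-s^*\|^2\Big|\to0\qquad(N\to\infty,\ \varepsilon\to0).$$

*Proof:* See Appendix C. ∎

When $\mathcal H=\emptyset$ and $y$ follows (1), the left side in (a) is the excess over the minimum mean squared error (MMSE) per site. Part (b) says that one DiG output has asymptotically the error of an exact posterior sample, namely twice the MMSE.

## V. Optimality and Discussion

### A. A Lower Bound for All Modular Algorithms

A *modular algorithm* knows $y$ and the sensing model, but learns about the priors only through calls. In each call it adaptively chooses a component, an input, and a noise level. It then receives either an exact draw from that denoising posterior, or the posterior mean rounded entrywise. A mean with $p$ bits per entry is charged as $p$ calls. All other computation is free.

This class includes DiG, split Gibbs methods, annealing, tempering, and particle methods. Below, $\hat s$ is the output and $Q$ is its law given $y$.

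**Theorem 6.** Let $\gamma\in[D-1,D]$ be positive. There are $\sigma,a,c,\ell_0>0$ with the following property. Let $\ell_0\le\ell\le L$ be powers of two, and consider any modular algorithm making at most $\exp(c\ell^\gamma)$ calls. Then there are priors $p_1,p_2$ on $\{-1,0,1\}^\Lambda$, satisfying Assumption 2 with $r=0$, such that for $y=s_1^*+s_2^*+v$,
$$\frac1n\mathbb E\,\mathrm{KL}(Q\|\pi)\ge c\ell^{\gamma-D}.$$
There are also such priors for which $\mathbb E\|\hat s-s^*\|^2$ exceeds the MMSE by at least $cn\ell^{\gamma-D}$.

*Proof:* See Appendix D. ∎

For $\gamma<D$, take $\ell$ of order $\delta^{-1/(D-\gamma)}$. For all larger $L$, accuracy $\delta$ then requires $\exp(c\delta^{-\gamma/(D-\gamma)})$ calls. This matches Theorem 4 up to the constant in the exponent. Appendix D shows that the tolerance on $\varepsilon$ is sharp in the same sense. For $\gamma=D$, taking $\ell=L$ shows that a small constant accuracy requires $e^{cn}$ calls.

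### B. Other Diffusion-Based Samplers

Lemma 1 only needs the reference measure in (2) to be a product across blocks. We may therefore put every $k$ in $\mathcal H$ and use the two blocks $s$ and $u$. Theorem 4 then covers the split Gibbs samplers of [2], [3] at a fixed coupling parameter. With $K=1$, this includes deblurring and inpainting.

When every component is split, the relaxation bias can be removed as in [4]. Replace the noise covariance in (2) by $\sigma^2I-\sum_k\eta_k^2H_kH_k^\top$, choosing the $\eta_k$ so that this is at least $\sigma^2I/2$. Then $\pi_s$ is the true posterior and (4) still holds. The finite range of $J$ is used only to establish (9) and the bound on $\theta$ in Appendix A. Both remain true, because now $M=H^\top H/\sigma^2$ and $\theta=H^\top y/\sigma^2$, where $H=[H_1\cdots H_K]$. Theorem 4 thus applies to the true posterior for general local operators.

### C. Limitations

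The constants grow rapidly with the signal-to-noise ratio and the dependence range. The results describe scaling and do not predict practical sweep counts. The error $\varepsilon$ refers to the inputs encountered during sampling, which can differ from the training inputs. We do not know whether the rate for $r>0$ is sharp, or whether the random starting block is needed when $B\ge3$.

## VI. Conclusion

Spatial dependence determines how efficiently separately learned priors can be combined. Below the volume law, DiG reaches any accuracy per site in a size-independent number of sweeps and is stable under model errors. For zero margin and each positive exponent, no modular method improves on it by more than a constant in the exponent.

## Appendix A: Proof of Lemma 2

*Step 1: Locality of the likelihood.* Integrating out $u$ gives

$$\pi_s(ds)\propto e^{-\frac12s^\top Ms+\theta^\top s}\prod_kp_k(ds_k),\tag{8}$$

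where $M=J_{ss}-J_{su}J_{uu}^{-1}J_{us}$ and $\theta=h_s-J_{su}J_{uu}^{-1}h_u$.

Expand $J_{uu}^{-1}=\kappa^{-1}\sum_{m\ge0}(I-J_{uu}/\kappa)^m$. This writes $M=\sum_mM_m$, where $M_m$ has range $C(m+1)$ and norm at most $C(1-\kappa^{-2})^m$. The linear map $y\mapsto\theta$ has an expansion of the same kind. Its absolute row sums are therefore bounded, and $\mathbb E\|\theta_i\|\le C$ at every site.

Let $b$ be a dyadic cube of side $\ell$. Split $s=s^\circ+s^\partial+s^{\rm out}$ according to $b^\circ$, $b\setminus b^\circ$, and $\Lambda\setminus b$. Then

$$\big|s^\top Ms-(s^\circ)^\top Ms^\circ-(s^{\rm out})^\top Ms^{\rm out}\big|\le C\ell^{D-1}.\tag{9}$$

Indeed, the difference equals $2(s^\circ)^\top Ms^{\rm out}+(s^\partial)^\top M(2s-s^\partial)$. The contribution of $M_m$ involves only sites within distance $C(m+1)$ of the faces of $b$. There are at most $C(m+1)^D\ell^{D-1}$ such sites, and $s$ is bounded. Summing over $m$ proves (9).

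*Step 2: Approximate additivity.* Let $U=\log\nu$. Then

$$U(z)=\text{const}-\frac{\|z\|^2}{2t}+\log\int e^{-\frac12s^\top Ms+(\theta+z/t)^\top s}\prod_kp_k(ds_k).$$

Apply (9), drop the linear terms on $b\setminus b^\circ$, and factor the remaining integral by Assumption 2. We obtain functions $f_b,g_b$ with

$$|U(z)-f_b(z_b)-g_b(z_{\neg b})|\le e_b(z):=C\ell^\gamma+C\sum_{i\in b\setminus b^\circ}(\|\theta_i\|+\|z_i\|).$$

Thus changing $z_b$ to $z'_b$ changes $U$ by $f_b(z'_b)-f_b(z_b)$, up to an error $e_b(z)+e_b(z')$, whatever the values outside $b$.

Now suppose $z$ and $z'$ agree outside a family of disjoint dyadic cubes. Changing these cubes one at a time gives

$$\Big|U(z')-U(z)-\sum_b\big[U(z'_b,z_{\neg b})-U(z)\big]\Big|\le2\sum_b\big(e_b(z)+e_b(z')\big).\tag{10}$$

*Step 3: Log-Sobolev inequalities in a cube.* We claim that $\nu(\cdot|z_{\neg b})$ satisfies $\mathrm{LSI}(\Gamma(\ell))$ for every $z_{\neg b}$. This law is the convolution of $\mathcal N(0,tI)$ with a law supported in a ball of radius $C\ell^{D/2}$. Hence (F4) gives the constant $\exp(C\ell^D)$. This settles the cases $r>0$ and $\ell=1$.

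For $r=0$, apply (10) to the $2^D$ children of $b$, with $z$ fixed and $z'_b$ variable. Up to a constant and an error $C\ell^\gamma$, the conditional log-density on $b$ is a sum of conditional log-densities on its children. By (F3), the worst constant at side $\ell$ is at most $e^{C\ell^\gamma}$ times the worst constant at side $\ell/2$. Iteration gives (3).

Partition $\Lambda$ into dyadic cubes of side $\ell$, and set
$$d_b=\mathbb E_\mu\mathrm{KL}\big(\mu(\cdot|z_{\neg b})\|\nu(\cdot|z_{\neg b})\big).$$
The claim implies

$$\sum_bd_b\le\Gamma(\ell)\sum_b\mathbb E_\mu\|\nabla_b\log(\mu/\nu)\|^2=\Gamma(\ell)\,\mathrm{FI}(\mu\|\nu).\tag{11}$$

If $\ell=L$, this proves the lemma.

*Step 4: From cubes to the whole grid.* Draw $z\sim\mu$ and $z'\sim\nu$ independently, and let $\mathsf S$ denote differential entropy. Both vectors are bounded vectors plus Gaussian noise, so all terms below are finite. Jensen's inequality gives

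$$\log\int e^{U(w,z_{\neg b})}dw\ge\mathbb E_{z'}U(z'_b,z_{\neg b})+\mathsf S(z'_b).$$

Consequently,

$$d_b\ge-\mathsf S(z_b|z_{\neg b})+\mathsf S(z'_b)+\mathbb E\big[U(z'_b,z_{\neg b})-U(z)\big].$$

The chain rule gives $\sum_b\mathsf S(z_b|z_{\neg b})\le\mathsf S(z)$ and $\sum_b\mathsf S(z'_b)\ge\mathsf S(z')=-\mathbb EU(z')$. Summing over $b$ and applying (10),

$$\sum_bd_b\ge-\mathsf S(z)-\mathbb EU(z)-\Delta_\ell=\mathrm{KL}(\mu\|\nu)-\Delta_\ell,$$

where
$$\Delta_\ell=Cn\ell^{\gamma-D}+C\sum_b\sum_{i\in b\setminus b^\circ}\|\theta_i\|.$$

Here we used $\mathbb E\|z_i\|,\mathbb E\|z'_i\|\le C$ and $|b\setminus b^\circ|\le C\ell^{D-1}$. Step 1 gives $\mathbb E\Delta_\ell\le Cn\ell^{\gamma-D}$. Together with (11), this proves the lemma. ∎

## Appendix B: Proof of Theorem 4

Two conditional laws of the same block are exponential tilts of each other. Their symmetrized divergence is the inner product of the difference of their natural parameters with the difference of their means. The natural parameter is $\kappa$-Lipschitz in $x_{\neg j}$. The mean has norm at most $C\sqrt n$ for an $s$-block, and is $C$-Lipschitz for a $u$-block. Therefore

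$$\mathrm{KL}\big(\pi_j(\cdot|w)\|\pi_j(\cdot|w')\big)\le C\big(\sqrt n\,\|w-w'\|+\|w-w'\|^2\big).\tag{12}$$

*The first sweep.* By induction over its $B$ updates, all stored and ideal vectors have expected squared norm at most $Cn$. Also $\mathbb E_y\mathbb E_\pi\|x\|^2\le Cn$.

Let $\rho=\bigotimes_j\pi_j(\cdot|0)$. The chain rule, convexity, and (12) give $\mathbb E\,\mathrm{KL}(Q_1\|\rho)\le Cn$. With $W(x)=\frac12\sum_{j\ne j'}x_j^\top J_{jj'}x_{j'}$, we have

$$\log\frac{d\rho}{d\pi}=W-\log\mathbb E_\pi e^W\le W-\mathbb E_\pi W.$$

Since $|W|\le C\|x\|^2$, it follows that $\delta_1\le C$.

*Later sweeps.* Let $x$ hold the latest ideal value of each block. Condition on $y$ and on the starting block of the current sweep. Let $Q,Q'$ be the laws of $x$ before and after an update of block $j$. Their marginals on $x_{\neg j}$ agree, so

$$\mathrm{KL}(Q'\|\pi)=\mathrm{KL}(Q\|\pi)-\mathcal E_j(Q)+\mathcal E_j(Q').$$

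The law $Q'(\cdot|x_{\neg j})$ is a mixture of the laws $\pi_j(\cdot|\hat x_{\neg j})$. By convexity,

$$\mathcal E_j(Q')\le\mathbb E\,\mathrm{KL}\big(\pi_j(\cdot|\hat x_{\neg j})\|\pi_j(\cdot|x_{\neg j})\big).\tag{13}$$

After averaging over $y$ and the starting block, (12) bounds this by $C\varepsilon n$.

Keep the decrease from the first update of the sweep and discard the later decreases. Averaging over the uniformly random starting block and using convexity,

$$\delta_{N+1}\le\delta_N-\frac{\mathbb E\,\mathcal E(Q_N)}{Bn}+C\varepsilon.\tag{14}$$

For two blocks in fixed order, the first update removes $\mathcal E_1(Q_N)$. Moreover, (13) applied to the preceding update gives $\mathbb E\,\mathcal E_2(Q_N)\le C\varepsilon n$. So (14) holds in this case too.

For $\ell\le L$, Lemma 3 turns (14) into

$$\delta_{N+1}\le\Big(1-\frac1{B\Gamma(\ell)}\Big)\delta_N+\frac{\mathbb E\Delta_\ell}{nB\Gamma(\ell)}+C\varepsilon.$$

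Iterate and absorb $B$ into $\Gamma$ to obtain (6). The case $\ell>L$ follows from $\ell=L$, since $\Gamma$ is increasing. For the last assertion, choose the smallest power of two $\ell$ with $C\ell^{\gamma-D}\le\delta/3$. ∎

## Appendix C: Proof of Theorem 5

*Part (a).* Let $b$ be a dyadic interval. By (8), (9), and Assumption 2, $\pi_s$ is within a constant factor of a product law on $(b,\neg b)$. It is then within a constant factor of the product of its own marginals:

$$c\,\pi_b\otimes\pi_{\neg b}\le\pi_s\le C\,\pi_b\otimes\pi_{\neg b}.\tag{15}$$

These constants are uniform over all fields $\theta$ in (8).

The lower bound writes $\pi_s$ as a mixture of the product law, with weight $c$, and another law with the same marginals. Hence a function of $s_b$ and a function of $s_{\neg b}$ have correlation at most $1-c$.

Put $F_b=\sum_{i\in b}\phi_i^\top s_i$, where $\|\phi\|_\infty\le1$. Let $V(\ell)$ be the supremum of $\mathrm{Var}(F_b)$ over $\phi$, $\theta$, and dyadic intervals of length $\ell$. The correlation bound gives $V(2\ell)\le(4-2c)V(\ell)$. Thus $V(\ell)\le C\ell^{2-\beta}$ for some $\beta\in(0,1]$.

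Tilting by $e^{\lambda F_b}$ only changes $\theta$. Integrating the second derivative of the log-moment generating function therefore gives

$$\log\mathbb E_\pi e^{\lambda(F_b-\mathbb E_\pi F_b)}\le\lambda^2V(\ell)/2.$$

Repeated use of (15) and its marginals gives $\pi_s\le e^{Cn/\ell}\bigotimes_b\pi_b$, where $b$ runs over the dyadic intervals of length $\ell$. Fix $y$ and let $d=\mathrm{KL}(Q_N\|\pi)/n$. For $\lambda>0$, the variational formula for relative entropy yields

$$\frac\lambda n\big(\mathbb E_{Q_N}F_\Lambda-\mathbb E_\pi F_\Lambda\big)\le d+\frac C\ell\mathbf 1\{\ell<L\}+C\lambda^2\ell^{1-\beta}.$$

For $0<d\le1$, let $\ell$ be the largest power of two not exceeding $\min(L,1/d)$, and take $\lambda=d^{1-\beta/2}$. Maximizing over $\phi$ gives

$$\|\mathbb E_{Q_N}s-\mathbb E_\pi s\|_1\le Cn\,d^{\beta/2}.$$

This is trivial for other $d$. Because the entries are bounded, the same bound holds for the squared Euclidean norm. By Jensen's inequality, its average over $y$ is at most $Cn\delta_N^{\beta/2}$.

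Theorem 4 gives $\delta_N\le C(N^{-c}+\varepsilon^c)$. Averaging the runs adds a variance of at most $Cn/N_{\rm s}$, and passing to stored values adds at most $C\varepsilon^2n$. This proves (a).

*Part (b).* The field $(s^*,y)$ is $r$-dependent, and $\mathrm{KL}(\mathrm{Law}(s,y)\|\mathrm{Law}(s^*,y))=n\delta_N$. Divide the sites into at most $Cw^D$ classes so that the windows within each class are more than $r$ apart. By data processing and (F1), the window divergences in each class sum to at most $n\delta_N$. Pinsker's inequality and Cauchy–Schwarz give (7).

For the second assertion, define

$$m_i=\mathbb E[s_i^*|y],\qquad m_i^w=\mathbb E[s_i^*|y_{W_i}],\qquad\omega_w=\frac1n\sum_i\mathbb E\|m_i-m_i^w\|^2.$$

Since $s$ and $s^*$ are independent given $y$,

$$\mathbb E\|s-s^*\|^2=\mathbb E\|s-m\|^2+\mathbb E\|s^*-m\|^2.$$

Replace $m$ by $m^w$ in both terms on the right and apply (7). This shows that the two terms differ by at most $Cn(\sqrt{\omega_w}+\sqrt{w^D\delta_N})$. Replacing $s$ by $\hat s$ costs at most $C\varepsilon n$.

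It remains to show that $\sup_L\omega_w\to0$. On the infinite grid, let $g(w)$ be the mean squared difference between $\mathbb E[s_0^*|y_{\mathbb Z^D}]$ and its radius-$w$ version. Martingale convergence gives $g(w)\to0$. A site whose full window lies in $\Lambda$ contributes at most $g(w)$, so $\omega_w\le g(w)+Cw/L$.

If $L\le w$, then $\omega_w=0$. Otherwise $\omega_w\le\omega_{\sqrt w}\le g(\sqrt w)+C/\sqrt w$. Choose $w$ large and then apply Theorem 4. ∎

## Appendix D: Proof of Theorem 6

We construct random priors and bound the average error, so that some realization attains the bound. All $o(\cdot)$ terms refer to $\ell\to\infty$ and are uniform over algorithms and $L$.

*Step 1: A single site.* Let $c_1,c_2$ be independent uniform signs. Flip each independently with probability $\alpha$ to obtain $s_1^*,s_2^*$. Observe $y=s_1^*+s_2^*+v$, and put $\psi(y)=\mathbb E[c_1|y]$.

As $(\alpha,\sigma)\to0$, the observation determines $c_1+c_2$ with probability tending to one. Hence $I(c_1,c_2;y)$ has lower limit at least $3/2$ bits, and $I(c_1;y|c_2)$ tends to one bit. By symmetry, $\psi(y)\to(c_1+c_2)/2$ in mean square. We can therefore fix $\sigma>0$ and $0<\alpha<1/8$ such that, in bits,

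$$I(c_1,c_2;y)>\tfrac54,\qquad I(c_1;y|c_2)>\tfrac58,\qquad\mathbb E\log_2(1+|\psi(y)|)<\tfrac9{16}.\tag{16}$$

*Step 2: The priors.* Tile $\Lambda$ by dyadic cubes of side $\ell$. Call a site *active* if its first coordinate within its tile is divisible by $\lceil\ell^{D-\gamma}\rceil$. Each tile has $m\in[\ell^\gamma/4,\ell^\gamma]$ active sites. A subcube of side $\ell'$ has at most $(\ell')^{D-1}(1+\ell'\ell^{\gamma-D})\le2(\ell')^\gamma$ of them.

For each tile and component, draw an independent codebook of $Z=\lceil2^{5m/8}\rceil$ independent uniform words in $\{\pm1\}^m$. The prior $p_k$ acts independently on each tile. It selects a uniform word $c_k$ from its codebook and flips each sign with probability $\alpha$. Inactive sites are zero.

On any $m'$ active sites, every sign pattern has probability between $\alpha^{m'}$ and $1$, both marginally and given all other sites. Dyadic cubes larger than a tile are independent of their complements. So Assumption 2 holds with $r=0$ and $a=2\log(1/\alpha)$.

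We use the random coding theorem for memoryless multiple-access channels [19], after sufficiently fine quantization of $y$. It states that the average decoding error is exponentially small if each rate is below $I(c_k;y|c_{3-k})$ and the sum of the rates is below $I(c_1,c_2;y)$. By (16), a decoder knowing $y$ and both codebooks finds $(\hat c_1,\hat c_2)=(c_1,c_2)$ with probability at least $1-e^{-cm}$.

*Step 3: Calls reveal almost nothing about the selected words.* Fix one tile. Condition on the algorithm's randomness, on the observations at inactive sites, and on all codebooks, observations, and sampling seeds in other tiles. These are independent of the remaining variables. From now on, $y$ denotes the observation on the $m$ active sites.

The priors are products over tiles, so the answers on these sites form a transcript $\Pi$ that determines the output given $y$. It has at most $T=m\exp(c_0\ell^\gamma)$ bits, where $c_0$ is the constant in the call budget.

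By (16) and Hoeffding's inequality, with probability $1-o(1)$,

$$\prod_i(1+|\psi(y_i)|)\le W:=2^{9m/16}.\tag{17}$$

Fix such a $y$. Let $\zeta$ be the law of $(c_1,c_2)$ given $y$, with the codebooks averaged out. Its two marginals equal a product law $\zeta_1$ with means $\psi(y_i)$. By (17), $\zeta_1\le W2^{-m}$ pointwise.

Given $(y,c_1,c_2)$, the two codebooks are independent. Each contains its selected word at a uniform position, and its other words are uniform. Define a *null experiment* by drawing $(c_1,c_2)\sim\zeta_1\otimes\zeta_1$ instead, and generating the codebooks and transcript by the same rules.

Write the uniform law as $W^{-1}\zeta_1+(1-W^{-1})\zeta'$. In the first codebook, mark the selected position and each other position drawn from the $\zeta_1$ part of this mixture. Given the marked set $\mathcal M$, the marked words are independent with law $\zeta_1$. In the null experiment, the selected position is uniform on $\mathcal M$ and independent of both the words and $\Pi$.

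The mutual informations of independent words with $\Pi$ sum to at most $T$. Also, $c_1$ is independent of $\mathcal M$ and of the selected position. Therefore

$$I_{\rm null}(c_1;\Pi)\le T\,\mathbb E\frac1{|\mathcal M|}\le\frac{TW}Z\le T2^{-m/16}=o(1)\tag{18}$$

for small enough $c_0$. The middle inequality uses $|\mathcal M|\sim1+\mathrm{Bin}(Z-1,1/W)$. The same bound holds for $c_2$.

Each answer depends only on the earlier answers and one codebook. In both experiments, therefore,

$$\Pr(\Pi=\tau\mid c_1,c_2)=P_0(\tau)\,f_\tau(c_1)\,g_\tau(c_2),$$

where $P_0$ is the null law of $\Pi$, and $f_\tau,g_\tau\ge0$ have $\zeta_1$-mean one. Using $(1-fg)_+\le(1-f)_++(1-g)_+$, the true experiment satisfies

$$\begin{aligned}\mathrm{TV}\big(\mathrm{Law}(\Pi,c_1,c_2),P_0\otimes\zeta\big)&=\sum_\tau P_0(\tau)\,\mathbb E_\zeta(1-f_\tau g_\tau)_+\\&\le\sum_\tau P_0(\tau)\big[\mathbb E_{\zeta_1}(1-f_\tau)_++\mathbb E_{\zeta_1}(1-g_\tau)_+\big].\end{aligned}$$

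The two sums on the right are the distances of the null laws of $(\Pi,c_k)$ from $P_0\otimes\zeta_1$. They are $o(1)$ by (18) and Pinsker's inequality.

Finally, $s^*$ is independent of $\Pi$ given $(y,c_1,c_2)$. So, up to $o(1)$ in total variation, the output is independent of $(c_1,c_2,s^*)$ given $y$.

*Step 4: The error bounds.* On the active sites of the tile, consider the event

$$\mathcal G=\{\|s_1\|_\infty\le1,\ \langle s_1,\hat c_1\rangle\ge3m/4\}.$$

Since $1-2\alpha>3/4$, the true signal satisfies $\mathcal G$ with probability at least $1-e^{-cm}$. So does an exact posterior sample, which has the same joint law with $y$ and the codebooks.

On the other hand, (17) implies $\sum_i|\psi(y_i)|\le9m/16$, because $x\le\log_2(1+x)$ on $[0,1]$. By Step 3 and Hoeffding's inequality, the algorithm's output satisfies $\mathcal G$ with probability $o(1)$.

Data processing now bounds the average divergence on this tile below by $(1-o(1))cm-\log2$. The posterior is a product over the $n/\ell^D$ tiles, so (F1) proves the first assertion.

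For the second, we may clip the output to $[-1,1]$. By Step 3, its squared error on the tile is at least $m\,e_0-o(m)$, where $e_0$ is the single-site MMSE of $s^*$ given $y$. The Bayes estimator knows the codebooks and can decode. Its error is thus at most $m\,e_1+o(m)$, where $e_1$ is the single-site MMSE given $(y,c_1,c_2)$. Since $\mathbb E[s_1^*|y,c_1,c_2]$ is strictly increasing in $c_1$, we have $e_0>e_1$. Summing over tiles completes the proof. ∎

*Sharpness of the error tolerance.* Run two-block DiG from zero on these priors, and independently replace each stored output by zero with probability $\varepsilon^2=\exp(-c_0\ell^\gamma/2)$. This run is $\varepsilon$-accurate, and each replacement restarts the chain. For any $N$, with probability $1-o(1)$, the final ideal values come from at most $\exp(c_0\ell^\gamma)$ calls since a start or restart. Hence $\mathcal G$ still has probability $o(1)$, and Step 4 gives priors with $\delta_N\ge c\,(\log(1/\varepsilon))^{-(D-\gamma)/\gamma}$.

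## References

[1] Y. Zhang, R. Guo, and Y. C. Eldar, "Bayesian signal component decomposition via diffusion-within-Gibbs sampling," arXiv:2602.10792, 2026.

[2] X. Xu and Y. Chi, "Provably robust score-based diffusion posterior sampling for plug-and-play image reconstruction," in *Proc. NeurIPS*, 2024.

[3] Z. Wu, Y. Sun, Y. Chen, B. Zhang, Y. Yue, and K. L. Bouman, "Principled probabilistic imaging using diffusion models as plug-and-play priors," in *Proc. NeurIPS*, 2024.

[4] W. Wang, J. Weare, and A. R. Dinner, "Composing diffusion priors with explicit physical context via generative Gibbs sampling," arXiv:2605.10642, 2026.

[5] J. Bruna and J. Han, "Provable posterior sampling with denoising oracles via tilted transport," in *Proc. NeurIPS*, 2024.

[6] Z. Xun, S. Gupta, and E. Price, "Posterior sampling by combining diffusion models with annealed Langevin dynamics," in *Proc. NeurIPS*, 2025.

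[7] I. Lee, X. Xu, and Y. Chi, "Diffusion models are provably efficient priors for sparse recovery," arXiv:2611.24602, 2026.

[8] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, "Diffusion posterior sampling is computationally intractable," in *Proc. ICML*, 2024.

[9] R. Holley, "Free energy in a Markovian model of a lattice spin system," *Commun. Math. Phys.*, vol. 23, 1971.

[10] C. Shriver, "Free energy, Gibbs measures, and Glauber dynamics for nearest-neighbor interactions on trees," arXiv:2011.00653, 2020.

[11] F. Martinelli, "Lectures on Glauber dynamics for discrete spin models," in *Lecture Notes in Math.*, vol. 1717, Springer, 1999.

[12] P. Caputo and D. Parisi, "Block factorization of the relative entropy via spatial mixing," arXiv:2004.10574, 2020.

[13] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, 2019.

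[14] Y. Chen, S. Chewi, A. Salim, and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," in *Proc. COLT*, 2022.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[16] C.-E. Pfister, "Thermodynamical aspects of classical lattice systems," in *In and Out of Equilibrium*, Birkhäuser, 2002.

[17] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[18] H.-B. Chen, S. Chewi, and J. Niles-Weed, "Dimension-free log-Sobolev inequalities for mixture distributions," arXiv:2102.11476, 2021.

[19] R. G. Gallager, "A perspective on multiaccess channels," *IEEE Trans. Inf. Theory*, vol. 31, 1985.
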